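\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}

\newcommand{\mK}{\mathcal{K}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\dec}{\mathfrak{D}}
\newcommand{\decm}{\mathfrak{D}^{\mathrm{mix}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Which Action Sets Make Linear Reinforcement Learning Sample-Efficient?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider reinforcement learning (RL) when the optimal action-value function is linear and the dynamics are otherwise arbitrary. Jia, Jia, Madeka and Foster showed that ball-shaped action sets make this problem sample-efficient, and conjectured that the freedom to move in every feature direction is enough. For an arbitrary family of state-dependent action shapes, we give a necessary and sufficient condition for polynomial sample complexity. The condition involves only the support functions of the shapes, and it is the same for online learning and for learning with a simulator. The conjecture turns out to be false: convex sets arbitrarily close to a ball can require exponentially many samples, and adding a large ball to every action set never makes a hard family easy. We also obtain an explicit dichotomy. A body of revolution with a state-dependent axis is learnable if and only if its support function is a polynomial on the sphere. Thus ellipsoids with any fixed axis ratio other than one are not learnable. Among rotated $\ell_p$ balls, only the Euclidean ball is.
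\end{abstract}

\noindent\textbf{Keywords:} Reinforcement Learning, Linear Function Approximation, Convex Geometry

\section{Introduction}

One of the simplest models of generalization in RL assumes that the optimal action-value function $Q^*$ is linear in known features. This assumption alone does not give polynomial sample complexity, even with a simulator \citep{was21}. Most remedies restrict the transitions or rewards, which a designer can rarely check or change.

\citet{jia22} proposed restricting the action sets instead. They gave polynomial bounds when all states of a step share one well-rounded convex action set, and when every action set is a ball and the parameters have equal norms. They conjectured that the ability to explore every direction of the feature space suffices in general, and they left open the case of convex sets that vary with the state. Behind this is a broader question: \emph{which geometries of the action sets make linear $Q^*$ learnable, whatever the dynamics?}

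We answer this question for every family $\mK$ of shapes, where each action set is a scaled member of $\mK$. We define a quantity, the \emph{deception number}, from the support functions of $\mK$. Our main result (Theorem~\ref{thm-main}) states that polynomial sample complexity is possible exactly when this number is polynomial. One algorithm, ShapeRL, learns every learnable family, and a simulator makes no further family learnable. A variant of the number characterizes the trajectory learning model of \citet{jia22}.

The characterization can be evaluated on concrete shapes, and exploration turns out not to be the deciding property. Well-rounded convex sets are exponentially hard (Theorem~\ref{thm-convex}), and a hard family stays hard when it is shrunk and added to a ball (Theorem~\ref{thm-ball}). For bodies of revolution the deciding property is algebraic: the support function must be a polynomial on the sphere (Theorem~\ref{thm-rot}). Of the three examples named by \citet{jia22}, namely balls, cubes and ellipsoids, only balls remain learnable when the orientation varies with the state.

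\subsection{Organization of the Paper}
Sections~\ref{sec-background} and~\ref{sec-related} give the setting and earlier work. Section~\ref{sec-main} presents the characterization, Section~\ref{sec-shapes} applies it, and Section~\ref{sec-conclusion} discusses its limits. Full proofs are in the appendices.

\subsection{Notations}
The Euclidean norm is $\|\cdot\|$, and $B_2(\rho)$ is the centered ball of radius $\rho$. The support function of a compact set $K$ is $\sigma_K(\theta)=\max_{a\in K}\ip a\theta$. For a random variable, $\|g\|_{L^2}=(\EE g^2)^{1/2}$. We write $[n]=\{1,\dots,n\}$, and $\tilde{\mathcal O}$ hides logarithms of all parameters, including the inverse failure probability.

\section{Background}\label{sec-background}

\subsection{Preliminaries}
An episode of a Markov decision process (MDP) has $H$ steps, with disjoint state sets. At state $s_h$ the learner chooses $a_h\in\mA(s_h)$. A reward $R_h\in[-1,1]$ and the next state are then drawn jointly, given $(s_h,a_h)$. Let $G=\sum_hR_h$, let $V^\pi$ be the mean of $G$ under a policy $\pi$, and let $V^*=\sup_\pi V^\pi$. A policy is $\epsilon$-optimal if $V^\pi\ge V^*-\epsilon$. The optimal value functions are the unique solution of
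\begin{equation}\label{eq-bellman}
Q_h^*(s,a)=\EE[R_h+V^*_{h+1}(s_{h+1})\mid s,a],\qquad V_h^*(s)=\max_{a\in\mA(s)}Q_h^*(s,a),\qquad V^*_{H+1}=0 .
\end{equation}

\subsection{Our problem setting}
A \emph{shape family} $\mK$ is a collection of nonempty compact subsets of $B_2(1)\subset\RR^d$. As a normalization, some $K_0\in\mK$ has diameter at least $1$. Fix a unit vector $e$ with $\Delta:=\sigma_{K_0}(e)+\sigma_{K_0}(-e)\ge1$. Features have dimension $D\ge d$, and $\RR^d$ is identified with the first $d$ coordinates of $\RR^D$.

\begin{assumption}[Linear $Q^*$]\label{ass-linear}
$Q_h^*(s,a)=\ip{\varphi(s,a)}{\theta_h^*}$ for unknown $\theta^*_h\in\RR^D$ with $\|\theta_h^*\|\le1$.
\end{assumption}

\begin{assumption}[$\mK$-Structure Action Sets]\label{ass-shape}
Every state has a shape $K(s)\in\mK$, a radius $\rho(s)\in[0,1]$ and a vector $\varphi(s)$ of norm at most $1$, such that $\mA(s)=\rho(s)K(s)$ and $\varphi(s,a)=\varphi(s)+a$.
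\end{assumption}

Ball structure is the case $\mK=\{B_2(1)\}$ and $D=d$.

\begin{definition}[Access Models]
In \emph{trajectory learning}, the learner runs a policy and sees only the action sets met, the actions taken and the total reward $G$. In \emph{online learning}, it also sees the states, their features and each reward. With a \emph{simulator}, it knows all states, action sets and features, and may sample the initial state or the outcome of any pair $(s,a)$.
\end{definition}

\begin{definition}[Learnability]
A sequence $(\mK_d)_d$ of shape families is \emph{learnable} in a model if, for all $D\ge d$, $H$ and $\epsilon\in(0,1]$, some algorithm uses $\poly(D,H,1/\epsilon)$ episodes or queries and returns an $\epsilon$-optimal policy with probability at least $3/4$ in every MDP satisfying Assumptions~\ref{ass-linear} and~\ref{ass-shape}.
\end{definition}

\section{Related Literature}\label{sec-related}

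Exponential lower bounds for linear $Q^*$ were proved by \citet{was21}, by \citet{wwk21} under a constant gap, and by \citet{wsg22} with polynomially many actions. Each of these works designs its own action sets. We reuse the idea of \citet{was21} that values should shrink geometrically along the horizon, but our general lower bound must work with whatever shapes it is given. Under a gap assumption a simulator is exponentially stronger than online access \citep{wwk21}. For assumptions on the shapes alone, we show that the two models have the same learnable families.

Bellman rank \citep{jiang17}, bilinear classes \citep{du21} and the Bellman eluder dimension \citep{jin21} give sufficient conditions. They cover shapes whose support functions span a space of small dimension, since $V^*$ is then linear in an enlarged feature map. Proposition~\ref{prop-easy} gives learnable shapes for which these measures can be exponential. Our algorithm is related in spirit to the decoupling analysis of \citet{zhang22}. Learning from total rewards is studied by \citet{efroni21} and \citet{cjrx25}.

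The Decision-Estimation Coefficient \citep{foster21} and its model-free and hybrid versions \citep{foster22,cr25,lwz25} bound the complexity of very general problems through a game between policies and entire models. Evaluating that game for a given geometry is still a multi-step problem. Our criterion contains no policies or transition kernels. The main work is to show that a static obstruction can always be assembled into a hard MDP, for which we use the approachability strategy of \citet{blackwell56}.

\section{The Characterization and the ShapeRL Algorithm}\label{sec-main}

\begin{definition}[Scenarios and Residuals]
A \emph{scenario of size $m$} is a finitely supported random vector $\xi\in[-1,1]^m$ together with affine maps $\vartheta_1,\dots,\vartheta_m:\RR^m\to\RR^d$, called \emph{layers}, that send $[-1,1]^m$ into $B_2(1)$. A \emph{mixed residual} is a function
\begin{equation}\label{eq-residual}
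f(x)=\ell(x)-\sum_jp_j\,\sigma_{K_j}(\vartheta_{h_j}(x)),
\end{equation}
where $\ell$ is affine with $|\ell|\le1$ on $[-1,1]^m$, the sum is finite, $K_j\in\mK$, $p_j\ge0$ and $\sum_jp_j\le1$. It is a \emph{residual} (at layer $h$) if all $h_j$ equal one index $h$.
\end{definition}

\begin{definition}[Deception Number]
Let $\epsilon\in(0,1]$. A scenario is \emph{$(\epsilon,N)$-deceptive} if for every $x\in[-4,4]^m$ some residual $f$ satisfies
\[
f(x)\ge\epsilon\qquad\text{and}\qquad\EE f(\xi)^2\le1/N .
\]
The \emph{deception number} $\dec_\mK(m,\epsilon)$ is the supremum of $1$ and all $N$ for which such a scenario of size $m$ exists. Allowing mixed residuals defines $\decm_\mK(m,\epsilon)$.
\end{definition}

One may read $\vartheta_h(\xi)$ as a random parameter for step $h$, and a residual as the Bellman error of one conceivable transition. A scenario is deceptive if every guess $x$ overestimates the value of some transition that reveals almost nothing about $\xi$.

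We record some elementary facts. An affine function bounded by $1$ on $[-1,1]^m$ has coefficients, including the constant, of $\ell_1$ norm at most $1$. Hence mixed residuals are bounded by $2$ on $[-1,1]^m$ and are $2$-Lipschitz in $\ell_\infty$, and $\|\vartheta_h\|\le4$ on $[-4,4]^m$. Padding with zeros shows that both numbers are nondecreasing in $m$. Finally, cut $[-1,1]^m$ into cells of side at most $\epsilon/4$ and take $x$ in the most likely cell. Its residual is at least $\epsilon/2$ on that cell, so
\begin{equation}\label{eq-finite}
\dec_\mK(m,\epsilon)\le\decm_\mK(m,\epsilon)\le4\epsilon^{-2}\lceil8/\epsilon\rceil^m .
\end{equation}

\begin{theorem}[Characterization]\label{thm-main}
For every sequence $(\mK_d)$ of shape families, the following are equivalent:
\begin{enumerate}
\item it is learnable online;
\item it is learnable with a simulator;
\item $\dec_{\mK_d}(m,\epsilon)\le\poly(d,m,1/\epsilon)$.
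\end{enumerate}
It is learnable from trajectories if and only if $\decm_{\mK_d}(m,\epsilon)\le\poly(d,m,1/\epsilon)$. This last equivalence also holds if learnability is required only for $D=d$.
\end{theorem}

The theorem follows from the two quantitative bounds below.

\subsection{The Upper Bound}

\subsubsection{Intuition and key ideas}

\paragraph{Playing an Undeceived Point} The algorithm keeps a distribution over parameters. If that distribution is not deceptive, some point $x$ can overestimate a transition only when the transition is informative. The algorithm acts greedily for $x$, which need not be a plausible parameter.

\paragraph{Weighting the Bellman Errors} Duality turns this property of $x$ into signed weights.

\begin{lemma}\label{lem-weights}
If $N>\dec_\mK(m,\alpha)$, then every scenario of size $m$ has a point $x\in[-4,4]^m$ and functions $w_1,\dots,w_m$ of $\xi$ such that
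\[
|w_h|\le\alpha N,\qquad\EE w_h^2\le\alpha^2N,\qquad f(x)\le3\alpha+\EE[w_h(\xi)f(\xi)]
\]
for every $h$ and every residual $f$ at layer $h$. If $N>\decm_\mK(m,\alpha)$, one can take $w_1=\dots=w_m$, and the inequality holds for all mixed residuals.
\end{lemma}

Weighted Bellman errors have mean zero at the true parameter. Their average over the current distribution bounds the shortfall of the greedy policy. Exponential weights on these losses therefore drives the shortfall down. As in \citet{jia22}, we telescope the Bellman equation and search a grid for one scalar, here $V^*$.

\subsubsection{Algorithm and Sample Complexity}
Set $m=DH+1$, $\tau=\epsilon/40$, $C=4\sqrt D$ and $\alpha=\epsilon/(64C(H+1))$. Write $x\in\RR^m$ as $(x_0,x_1,\dots,x_H)$ with $x_0\in\RR$ and $x_h\in\RR^D$. For $h\le H$, let $\vartheta_h(x)$ be the first $d$ coordinates of $x_h/\sqrt d$. The other layers are zero. Put $Q_h^x(s,a)=\ip{\varphi(s,a)}{x_h}$, $V_h^x=\max_aQ^x_h$ and $V^x_{H+1}=0$. Given a guess $v$ for $V^*$, an episode defines
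\[
Z_1(x)=v+\tau x_0-V_1^x(s_1),\qquad Z_{h+1}(x)=Q_h^x(s_h,a_h)-R_h-V^x_{h+1}(s_{h+1})\quad(h\in[H]).
\]
Their sum can be computed from trajectory feedback, because
\begin{equation}\label{eq-telescope}
\sum_{h=1}^{H+1}Z_h(x)=v+\tau x_0-G-\sum_{h=1}^H\Big(\max_{a\in\mA(s_h)}\ip a{x_h}-\ip{a_h}{x_h}\Big).
\end{equation}

\begin{algorithm}[ht]
\caption{ShapeRL}
\begin{algorithmic}
\State \textbf{Input:} $\epsilon,\delta$ and an integer $N$. Let $\Theta=(\frac1N\mathbb Z\cap[-1,1])^m$ and $T=\lceil2N\log|\Theta|\rceil$.
\For{each $v\in\tau\mathbb Z\cap[-2,2]$, repeated $\lceil\log_2(2/\delta)\rceil$ times}
\State Let $\mu_1$ be uniform on $\Theta$.
\For{$t=1,\dots,T$}
\State Apply Lemma~\ref{lem-weights} with $\xi\sim\mu_t$ to obtain $x^t$ and the weights $w_h$.
\State Run one episode of the policy $\pi_t$ that maximizes $\ip a{x^t_h}$ at each step $h$.
\State Let $\lambda_t=\frac1{C(H+1)}\sum_{h=1}^{H+1}w_hZ_h$ and $\mu_{t+1}\propto\mu_t\exp(-\lambda_t/(2\alpha N))$.
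\EndFor
\State Store a uniformly random one of $\pi_1,\dots,\pi_T$.
\EndFor
\State Estimate the values of all stored policies to within $\epsilon/4$, with total failure probability $\delta/2$.
\State \textbf{Output:} the policy with the largest estimate.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-upper}
If $N>\dec_\mK(DH+1,\alpha)$, ShapeRL returns an $\epsilon$-optimal policy with probability at least $1-\delta$ after
\[
\tilde{\mathcal O}\Big(\frac{DHN}{\epsilon}+\frac{H^2}{\epsilon^3}\Big)
\]
online episodes. If $N>\decm_\mK(DH+1,\alpha)$, the same holds under trajectory learning.
\end{theorem}

The proof is in Appendix~\ref{app-upper}.

\subsection{The Lower Bound}

\subsubsection{Intuition and key ideas}

\paragraph{Cancelling a Debt} The value of the learner's first action depends on a hidden sign. Paying this value as a reward would reveal the sign. The environment instead carries it forward as a \emph{debt}, which is a function of the hidden parameters. It then offers action sets whose optimal values account for part of the debt. If the debt shrinks under every action, it eventually becomes too small to detect.

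\paragraph{Two Kinds of Moves} By Blackwell's argument, it suffices to make progress against each linear functional $u$ of the debt. We encode $\xi$ in signs and keep the debt quadratic in these signs. If $u$ is large on a product of two signs and small on all single signs, the shape $K_0$ makes progress. Otherwise $u$ is large on a single sign. Conditioning $u$ on that sign produces a point of $[-4,4]^m$, and the residual that deceives this point makes progress. Both moves keep the debt quadratic, so they can be repeated.

\subsubsection{Hard Instances and Sample Complexity}

\begin{theorem}\label{thm-lower}
Suppose $\mK$ has an $(\epsilon,N)$-deceptive scenario of size $m$, with $N\ge2$. Let $M=(m\lceil\log_2N\rceil+2)^2$. For $D=d+M$ and some $H=\mathcal O(M^2\epsilon^{-2}\log(MN))$, finding an $\epsilon/(5000M)$-optimal policy with probability $3/4$ requires more than $N$ simulator queries.

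If the scenario is deceptive for mixed residuals, the same bound holds for trajectory learning, with $D=d$. In both cases the learner may know the transitions, and all radii may be taken positive.
\end{theorem}

The proof is in Appendix~\ref{app-lower}.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Theorem~\ref{thm-upper} gives $3\Rightarrow1$. Simulating episodes gives $1\Rightarrow2$. Under 2, Theorem~\ref{thm-lower} shows that every deceptive scenario has $N\le\poly(d,m,\log N,1/\epsilon)$. By \eqref{eq-finite}, $\log N=\mathcal O(m\log(8/\epsilon))$, which gives 3. The argument for trajectories is the same.
\end{proof}

\section{Learnable and Unlearnable Shapes}\label{sec-shapes}

\subsection{Learnable Families}

\begin{proposition}\label{prop-easy}
Let $U$ be an $r$-dimensional space of functions on $B_2(1)$.
\begin{enumerate}
\item[(a)] If $\sigma_K\in U$ for all $K\in\mK$, then $\decm_\mK(m,\epsilon)\le(m+1+mr)/\epsilon^2$.
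\item[(b)] Suppose each $\sigma_K=g_K+b_K$ with $g_K\in U$ and $0\le b_K\le1$, and that $b_Kb_{K'}=0$ for $K\ne K'$. Then $\dec_\mK(m,\epsilon)\le25m^2(m+r+2)^2/\epsilon^4$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app-easy}. Part (a) is the familiar bilinear case. It covers balls, with no condition on the parameter norms, and axis-parallel boxes with arbitrary side lengths.

For part (b), take $2^{\Omega(d)}$ unit vectors $u_i$ with pairwise inner products at most $1/2$, and let $K_i$ be the convex hull of $B_2(0.9)$ and $u_i$. Then $b_{K_i}(\theta)=\max\{\ip{u_i}\theta-0.9\|\theta\|,0\}$. No two of these are positive at the same point, since $\|u_i+u_j\|<1.8$. This family is therefore learnable online. Yet the matrix $(\sigma_{K_i}(u_j)-0.9)_{ij}$ is $0.1$ times an exponentially large identity, so its Bellman errors can have exponential rank and eluder dimension.

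\subsection{Convex Action Sets That Vary with the State}
Following \citet{jia22}, a convex set is \emph{regular with parameter $B$} if it lies between $B_2(\rho)$ and $B_2(B\rho)$ for some $\rho>0$. Their open question has a negative answer, which can be seen directly by adapting the construction of \citet{was21}.

\begin{theorem}\label{thm-convex}
Fix $B>1$. If the action sets are regular convex sets with parameter $B$, finding a $1/32$-optimal policy with probability $3/4$ requires $2^{\Omega(\min\{d,H\})}$ simulator queries. This holds with $D=d$, known deterministic transitions, one unit parameter for all steps, radii that depend only on the step and sum to at most $1$, and $|G|\le1$.
\end{theorem}

The failure is not special to this example. For $\beta\in(0,1/2]$, let
\[
\mK^\beta=\{B_2(1-\beta)+\beta(K\times\{0\}):K\in\mK\},
\]
a family in $\RR^{d+1}$ whose members lie between $B_2(1-\beta)$ and $B_2(1)$.

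\begin{theorem}\label{thm-ball}
For every $\mK$, we have $\dec_{\mK^\beta}(2m,\beta^2\epsilon^2/96)\ge\dec_\mK(m,\epsilon)$, and likewise for $\decm$. Hence, if $(\mK_d)$ is not learnable in a model and $\beta_d\ge1/\poly(d)$, then neither is $(\mK_d^{\beta_d})$.
\end{theorem}

Both proofs are in Appendix~\ref{app-convex}. Together they show that regular convex sets with parameter $1+d^{-c}$ are not learnable, however large the constant $c$ is.

\subsection{Shapes with Varying Orientation}
For a shape $K$ and a unit vector $u$, define the \emph{profile}
\[
\Phi(t)=\EE\,\sigma_K\big(tu+\sqrt{1-t^2}\,v\big),\qquad t\in[-1,1],
\]
where $v$ is a uniform unit vector orthogonal to $u$. A planar convex set that is symmetric about an axis generates a body of revolution in every dimension. Along its axis, this body has a profile that does not depend on $d$, and $\sigma_K(\theta)=\Phi(\ip u\theta)$ for unit $\theta$.

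\begin{theorem}[Dichotomy]\label{thm-rot}
Let each $\mK_d$ be closed under rotations.
\begin{enumerate}
\item[(a)] Suppose that, along an infinite set of dimensions, profiles $\Phi_d$ of members of $\mK_d$ converge uniformly to a function $\Phi$ that is not a polynomial. Then $(\mK_d)$ is not learnable in any of the three models.
\item[(b)] Let $\mK_d$ consist of the rotations of the body of revolution generated by a fixed planar set. In each of the three models, $(\mK_d)$ is learnable if and only if the profile along the axis is a polynomial.
\end{enumerate}
\end{theorem}

\begin{remark}
Some consequences are the following.
\begin{enumerate}
\item An ellipsoid of revolution with semi-axes $a,b>0$ has $\Phi(t)=\sqrt{a^2t^2+b^2(1-t^2)}$. It is learnable only if $a=b$.
\item The body of constant width with $\Phi(t)=(8+4t^3-3t)/9$ is learnable.
\item Scale an $\ell_p$ ball to circumradius $1$ and let $u$ be a coordinate vector. With $p'$ the dual exponent, its support function is $\min\{1,d^{1/2-1/p'}\}\|\theta\|_{p'}$. The profiles tend to $|t|$ if $p<2$, and to a positive multiple of $\sqrt{1-t^2}$ if $p>2$. So rotated $\ell_p$ balls, including cubes, are not learnable unless $p=2$.
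\end{enumerate}
\end{remark}

\paragraph{Proof Sketch of Theorem~\ref{thm-rot}.} We embed $y\in\{\pm1\}^n$ in the sphere through its monomials of degree at most $k$. If $\Phi$ is not a polynomial, then for each $z$ an average of rotated shapes has support function close to a constant minus a multiple of $(\ip yz/n)^L$, where $L\approx k^2$. This deceives the point $z$ with mean square error of order $n^{-L}$. We must also deceive points $x$ that encode no $z$. To do so we add the symbols of an error-correcting code to $\xi$. Any $x$ that passes all local consistency checks then looks like a true $z$ after conditioning on one symbol. The scenario has size $n^{\mathcal O(k)}$, and $k$ is arbitrary. Appendix~\ref{app-rot} gives the details.

\section{Conclusion}\label{sec-conclusion}
The deception number determines which families of action shapes make linear $Q^*$ learnable under arbitrary dynamics. Balls are learnable because their support functions are simple. Containing a large ball is neither necessary nor sufficient.

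The results have limits. They are statistical: ShapeRL is not computationally efficient, and computational barriers are known for linear RL \citep{kane22}. The upper and lower bounds match only after a polynomial change of horizon, dimension and accuracy. In particular, the general simulator lower bound uses $D>d$, although the trajectory bound and Theorem~\ref{thm-convex} do not. The hard instances also use very small radii or parameters. We do not know whether some family is learnable online but not from trajectories.

\begin{thebibliography}{99}\small
\bibitem[Blackwell(1956)]{blackwell56} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 1956.
\bibitem[Chen and Rakhlin(2025)]{cr25} F.~Chen and A.~Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.
\bibitem[Chen et~al.(2025)]{cjrx25} F.~Chen, Z.~Jia, A.~Rakhlin and T.~Xie. Outcome-based online reinforcement learning: Algorithms and fundamental limits. arXiv:2505.20268, 2025.
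\bibitem[Du et~al.(2021)]{du21} S.~Du, S.~Kakade, J.~Lee, S.~Lovett, G.~Mahajan, W.~Sun and R.~Wang. Bilinear classes: A structural framework for provable generalization in RL. \emph{ICML}, 2021.
\bibitem[Efroni et~al.(2021)]{efroni21} Y.~Efroni, N.~Merlis and S.~Mannor. Reinforcement learning with trajectory feedback. \emph{AAAI}, 2021.
\bibitem[Foster et~al.(2021)]{foster21} D.~J. Foster, S.~Kakade, J.~Qian and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Foster et~al.(2022)]{foster22} D.~J. Foster, N.~Golowich, J.~Qian, A.~Rakhlin and A.~Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. arXiv:2211.14250, 2022.
\bibitem[Jia et~al.(2022)]{jia22} Z.~Jia, R.~Jia, D.~Madeka and D.~P. Foster. Linear reinforcement learning with ball structure action space. arXiv:2211.07419, 2022.
\bibitem[Jiang et~al.(2017)]{jiang17} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford and R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.
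\bibitem[Jin et~al.(2021)]{jin21} C.~Jin, Q.~Liu and S.~Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}, 2021.
\bibitem[Kane et~al.(2022)]{kane22} D.~Kane, S.~Liu, S.~Lovett and G.~Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.
\bibitem[Liu et~al.(2025)]{lwz25} H.~Liu, C.-Y. Wei and J.~Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.
\bibitem[Lund et~al.(1992)]{lfkn92} C.~Lund, L.~Fortnow, H.~Karloff and N.~Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM}, 1992.
\bibitem[Sherali and Adams(1990)]{sa90} H.~Sherali and W.~Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.}, 1990.
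\bibitem[Sion(1958)]{sion58} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem[Wang et~al.(2021)]{wwk21} Y.~Wang, R.~Wang and S.~Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. \emph{NeurIPS}, 2021.
\bibitem[Weisz et~al.(2021)]{was21} G.~Weisz, P.~Amortila and Cs.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.
\bibitem[Weisz et~al.(2022)]{wsg22} G.~Weisz, Cs.~Szepesv\'ari and A.~Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. \emph{ALT}, 2022.
\bibitem[Zhang(2022)]{zhang22} T.~Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM J. Math. Data Sci.}, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm-upper}}\label{app-upper}

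\begin{proof}[Proof of Lemma~\ref{lem-weights}]
The scenario is not $(\alpha,N)$-deceptive. So some $x\in[-4,4]^m$ has $f(x)<\alpha$ for every residual with $\|f(\xi)\|_{L^2}\le N^{-1/2}$. The residuals at layer $h$ form a convex set containing $0$. Scaling $f$ down if necessary shows that all of them satisfy
\[
f(x)-\alpha\sqrt N\,\|f(\xi)\|_{L^2}\le\alpha .
\]
The left side is the minimum of $f(x)-\EE[wf(\xi)]$ over the finite-dimensional ball $\|w\|_{L^2}\le\alpha\sqrt N$. For a continuous bi-affine function on two convex sets, one of them compact, minimum and supremum can be exchanged \citep{sion58}. Hence a single $w$ in this ball satisfies $f(x)\le\alpha+\EE[wf(\xi)]$ for all residuals at layer $h$.

Let $w_h=w\mathbf 1\{|w|\le\alpha N\}$. Since $|f(\xi)|\le2$, the truncation changes the expectation by at most $2\EE w^2/(\alpha N)\le2\alpha$. Mixed residuals also form a convex set containing $0$, which gives the second statement.
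\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
We have $V_h^x(s)=\ip{\varphi(s)}{x_h}+\rho(s)\sqrt d\,\sigma_{K(s)}(\vartheta_h(x))$. The affine part of each $Z_h$ is at most $4\sqrt D=C$ in absolute value on $[-1,1]^m$. So for every realized episode, $Z_h/C$ is a residual at layer $h$. In the mixed case all weights are equal, and \eqref{eq-telescope} shows that trajectory feedback determines $\lambda_t$.

Since $|V^*|\le2$, some grid value has $|v-V^*|\le\tau$. Consider one run with this $v$.

\paragraph{The Average Loss} The policy $\pi_t$ is greedy for $x^t$, and $|x^t_0|\le4$. Lemma~\ref{lem-weights} and \eqref{eq-telescope} give, for every outcome of episode $t$,
\begin{equation}\label{eq-avg}
\EE_{\mu_t}\lambda_t\ge\frac{v+\tau x_0^t-G_t}{C(H+1)}-3\alpha\ge\frac{V^*-G_t-5\tau}{C(H+1)}-3\alpha .
\end{equation}

\paragraph{The Loss of the True Parameter} Let $x^*=((V^*-v)/\tau,\theta_1^*,\dots,\theta_H^*)\in[-1,1]^m$. By \eqref{eq-bellman}, each $Z_h(x^*)$ has mean zero under every policy. Take $\xi^\circ\in\Theta$ within $1/N$ of $x^*$ in $\ell_\infty$. The weights are fixed before the episode, so $\EE\lambda_t(\xi^\circ)\le\alpha N\cdot2/N=2\alpha$.

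\paragraph{Exponential Weights} Put $\eta=1/(2\alpha N)$. Then $|\eta\lambda_t|\le1$ and $\EE_{\mu_t}\lambda_t^2\le4\alpha^2N$. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives
\[
\log\frac{\mu_{t+1}(\xi^\circ)}{\mu_t(\xi^\circ)}\ge\eta\big(\EE_{\mu_t}\lambda_t-\lambda_t(\xi^\circ)-2\alpha\big).
\]
The left sides sum to at most $\log|\Theta|\le\eta T\alpha$. Taking expectations and using \eqref{eq-avg},
\[
\frac1T\sum_{t=1}^T\EE[V^*-V^{\pi_t}]\le5\tau+8\alpha C(H+1)=\epsilon/4 .
\]
By Markov's inequality, the stored policy is $\epsilon/2$-optimal with probability at least $1/2$. So with probability $1-\delta/2$ some repetition stores such a policy. The final selection loses at most $\epsilon/2$.

There are $\tilde{\mathcal O}(1/\epsilon)$ runs. Each uses $T=\tilde{\mathcal O}(DHN)$ episodes, and Hoeffding's inequality shows that $\tilde{\mathcal O}(H^2/\epsilon^2)$ more suffice to evaluate its policy.
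\end{proof}

\section{Proof of Theorem~\ref{thm-lower}}\label{app-lower}

We begin with a standard information bound.

\begin{lemma}\label{lem-info}
Let an MDP be indexed by a finitely supported random $\omega$. Suppose that each query returns an observation whose law does not depend on $\omega$, followed by a random sign with conditional mean $r_\omega\in[-\frac12,\frac12]$. Suppose that $\mathrm{Var}_\omega(r_\omega)\le\zeta$ for each fixed query and observation, and that each fixed policy is $\epsilon'$-optimal with probability at most $p$ over $\omega$. Then an algorithm with $n$ queries returns an $\epsilon'$-optimal policy with probability at most $p+\sqrt{n\zeta}$, on average over $\omega$.
\end{lemma}

\begin{proof}
Let $P_0$ be the law of the interaction when the signs have means $\bar r=\EE_\omega r_\omega$. Under $P_0$ the output is independent of $\omega$, so it succeeds with probability at most $p$. The divergence of a sign with mean $\bar r$ from one with mean $r_\omega$ is at most $(\bar r-r_\omega)^2/(1-r_\omega^2)$. The chain rule, whose expectations are taken under $P_0$, gives $\EE_\omega\mathrm{KL}(P_0\|P_\omega)\le\frac43n\zeta$. Pinsker's and Jensen's inequalities finish the proof.
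\end{proof}

\paragraph{Signs and Templates} Let $P=\lceil\log_2N\rceil$. Round each coordinate of $\xi$, with error at most $1/N$, to $\xi_i'=\sum_{l=1}^P2^{-l}\chi_{i,l}$ with $\chi_{i,l}\in\{\pm1\}$. If a mixed residual has $\EE f(\xi)^2\le1/N$, then $\|f(\xi')\|_{L^2}\le3/\sqrt N$. Add an independent uniform sign $\chi_0$, and let $\omega$ be the vector of all $mP+1$ signs.

Let $\psi=(\psi_1,\dots,\psi_M)$ list the ordered products of two factors, each a sign or the constant $1$. Let $\mL$ be their span, as functions of $\omega$, with the Euclidean quotient norm
\[
\|g\|_\mL=\min\{\|v\|:g=\ip v\psi\}.
\]
Then $\max_\omega|g|\le\sqrt M\|g\|_\mL$. We apply linear functionals $u$ on $\mL$ to vectors coordinatewise. The dual norm of $u$ is $\|u(\psi)\|$.

The \emph{templates} $\theta^1,\dots,\theta^J$ are the following functions of $\omega$, where $\chi,\chi'$ range over the signs and $h\in[m]$:
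\[
\frac{\chi\pm\chi'}2\,e\qquad\text{and}\qquad\frac{1\pm\chi}2\,\vartheta_h(\xi').
\]
There are $J\le4M$ of them, and each takes values in $B_2(1)$. For $\|a\|\le1$, the function $\ip a{\theta^k}$ is a combination of the $\psi_i$ with coefficients of $\ell_1$ norm at most $1$. Hence
\begin{equation}\label{eq-template}
\|\ip a{\theta^k}\|_\mL\le\|a\|\qquad\text{for all }a\in\RR^d .
\end{equation}

A \emph{move} consists of $g\in\mL$ with $\|g\|_\mL\le1$ and a finite distribution $(p_j)$ on pairs $(k_j,K_j)$, with $k_j\in[J]$ and $K_j\in\mK\cup\{\{0\}\}$, such that
\[
\mathrm{err}:=g-\sum_jp_j\sigma_{K_j}(\theta^{k_j})\qquad\text{satisfies}\qquad\|\mathrm{err}\|_{L^2}\le3/\sqrt N .
\]
The set $\{0\}$ stands for radius zero. In the simulator case we also require all $k_j$ to be equal. The \emph{gain} of a move against a functional $u$ is $u(g)-\sum_jp_j\sigma_{K_j}(u(\theta^{k_j}))$.

\begin{lemma}\label{lem-move}
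For every $u$ of dual norm $1$ with $u(1)=0$, some move has gain greater than $\gamma:=\epsilon/(16\sqrt M)$.
\end{lemma}

\begin{proof}
Let $u_1=\max_\chi|u(\chi)|$ and $u_2=\max_{\chi,\chi'}|u(\chi\chi')|$. Then $\max\{u_1,u_2\}\ge M^{-1/2}$.

Suppose $u_2\ge3u_1$. A function $t=(\chi\pm\chi')/2$ has $|t|=(1\pm\chi\chi')/2$, so we can choose one with $u(|t|)=u_2/2$. Use the single pair $(te,K_0)$ and
\[
g=\sigma_{K_0}(te)=\tfrac\Delta2|t|+\tfrac12\big(\sigma_{K_0}(e)-\sigma_{K_0}(-e)\big)t .
\]
The absolute values of the two coefficients sum to at most $1$, so $\|g\|_\mL\le1$. The error is zero. The gain is $\frac\Delta2(u(|t|)-|u(t)|)\ge\frac12(u_2/2-u_1)\ge u_2/12>\gamma$.

Suppose $u_2<3u_1$, so that $u_1\ge1/(3\sqrt M)$. Choose $c=(1\pm\chi)/2$ with $u(c)=u_1/2$, and set $x=u(c\xi')/u(c)$. Then $\|x\|_\infty\le(u_1+u_2)/u_1\le4$. Let $f$, written as in \eqref{eq-residual}, deceive $x$. Use $g=c\,\ell(\xi')$ and the pairs $(c\,\vartheta_{h_j}(\xi'),K_j)$ with probabilities $p_j$, giving any remaining probability to $\{0\}$. As in \eqref{eq-template}, $\|g\|_\mL\le1$. Since $c\in\{0,1\}$, the error is $cf(\xi')$. For an affine map $A$ we have $u(cA(\xi'))=u(c)A(x)$. Positive homogeneity of support functions shows that the gain is $u(c)f(x)\ge\epsilon/(6\sqrt M)>\gamma$.
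\end{proof}

The gain is continuous in $u$, so by compactness finitely many moves suffice. We always use the first suitable one, which makes the construction measurable.

\paragraph{Transitions} Let $\rho_0=\gamma/(64\sqrt M)=\epsilon/(1024M)$ and $T=\lceil16\gamma^{-2}\log(MN)\rceil$. The MDP has one initial step followed by $T$ rounds of $J$ steps, so $H=1+TJ$ is as claimed. The initial step has template $\chi_0e$ and action set $\rho_0K_0$. Step $k$ of each round has template $\theta^k$. A state records all earlier actions and random draws. States and transitions do not depend on $\omega$.

Let $\Pi$ be the orthogonal projection in $\mL$ onto the complement of the constants. After the first action $a_1$, the debt is $q_0=\Pi(\ip{a_1}e\chi_0)$, and $\|q_0\|_\mL\le\rho_0$. If a round starts with debt zero, all its radii are zero and the debt stays zero.

Otherwise let $q$ be the debt, $\hat q=q/\|q\|_\mL$, and $u$ the inner product with $\hat q$. Take the move of Lemma~\ref{lem-move} and put $\rho=\gamma\|q\|_\mL/16$. The environment draws $j$ with probability $p_j$. It offers $\rho K_j$ at step $k_j$ of the round and radius zero at the other steps. Define
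\[
y_j=\sigma_{K_j}(u(\theta^{k_j})),\qquad\bar y=\sum_jp_jy_j,\qquad b_j=q-\rho g-\rho(y_j-\bar y)\hat q .
\]
When the learner plays $a\in\rho K_j$, the debt becomes $q'=\Pi(b_j+\ip a{\theta^{k_j}})$.

By \eqref{eq-template}, $|y_j|\le1$ and $\|q'-q\|_\mL\le4\rho$. Since $\ip a{u(\theta^{k_j})}\le\rho y_j$, we also have $u(q'-q)\le-\rho(u(g)-\bar y)\le-\rho\gamma$. So for every draw and every action,
\[
\|q'\|_\mL^2\le\|q\|_\mL^2-2\rho\gamma\|q\|_\mL+16\rho^2=(1-\gamma^2/16)\|q\|_\mL^2 .
\]
Let $\rho_t$ be the radius of round $t$ and $q_T$ the final debt. Along every history,
\begin{equation}\label{eq-decay}
\rho_t\le\rho_0,\qquad\sum_{t=1}^T\rho_t\le\frac{2\rho_0}\gamma=\frac1{32\sqrt M},\qquad\max_\omega|q_T|\le\frac{\rho_0}{\sqrt N}.
\end{equation}

\paragraph{Rewards for the Simulator} Here all $k_j$ equal some $k$, and $j$ is drawn on entering step $k$ of the round. Give each state a baseline $b_s\in\mL$. It is $0$ at the initial state, $q$ before step $k$, $b_j$ at step $k$, and $q'$ afterwards. Then $\|b_s\|_\mL\le2\rho_0$, so $b_s=\ip{v_s}\psi$ with $\|v_s\|\le2\rho_0$. At a step with template $\theta$, set
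\[
\varphi(s)=(0,\sqrt Mv_s),\qquad\theta_h^*=\tfrac12\big(\theta,\psi/\sqrt M\big),\qquad Q(s,a)=\ip{\varphi(s)+a}{\theta_h^*}=\tfrac12\big(b_s+\ip a\theta\big).
\]
The norm conditions hold, the features do not depend on $\omega$, and $|Q|\le1/4$. Let $V=\max_aQ$, with $V=0$ after step $H$. The reward is a random sign, independent of the next state, with mean $r_\omega=Q(s,a)-\EE V(s')$. Then \eqref{eq-bellman} holds, so $Q^*=Q$.

Up to a term that does not depend on $\omega$, $2Q(s,a)$ equals the debt after action $a$. On a transition with a draw,
\[
2\EE V(s')=\sum_jp_j\big(b_j+\rho\sigma_{K_j}(\theta^k)\big)=q-\rho\,\mathrm{err}.
\]
So, up to a term that does not depend on $\omega$, $2r_\omega$ equals $\rho\,\mathrm{err}$ on such a transition, $q_T$ at the last step, and zero elsewhere. By \eqref{eq-decay}, Lemma~\ref{lem-info} applies with $\zeta=1/(100N)$.

\paragraph{Rewards for Trajectory Learning} Here $j$ is drawn on entering the round. Set $\varphi(s)=0$, let $\theta_h^*$ be the template of step $h$, and put $Q(s,a)=\ip a{\theta_h^*}$ and $V=\max_aQ$. Define a provisional reward $Q(s,a)-V(s')$. On a transition with a draw, add
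\[
\rho\Big(\sigma_{K_j}(\theta^{k_j})-\sum_ip_i\sigma_{K_i}(\theta^{k_i})-(y_j-\bar y)\hat q\Big),
\]
which has mean zero over $j$ for every $\omega$. Then \eqref{eq-bellman} holds, so $Q^*=Q$. The absolute values of the provisional rewards sum to at most $\rho_0+(4+2\sqrt M)\sum_t\rho_t\le1/4$.

Let $\bar G$ be their total. The initial action contributes $\ip{a_1}e\chi_0$, and each round contributes $b_j+\ip a{\theta^{k_j}}-q+\rho\,\mathrm{err}$. So for each fixed history,
\[
\bar G=q_T+\sum_{t=1}^T\rho_t\,\mathrm{err}_t+\text{(a term that does not depend on $\omega$)}.
\]
By \eqref{eq-decay} and $M\ge9$, its standard deviation over $\omega$ is less than $1/(20\sqrt N)$.

Now add mean-zero noise to the last reward so that $G\in\{\pm\frac12\}$ has conditional mean $\bar G$. This is a valid reward distribution, because $\omega$ and the last state determine the earlier rewards. An episode then reveals at most its history and the sign $2G$. Again Lemma~\ref{lem-info} applies with $\zeta=1/(100N)$.

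\paragraph{The Sample Bound} For any policy, the expected losses $V_1^*-Q_1^*$ of its first action under $\chi_0=1$ and $\chi_0=-1$ sum to at least $\rho_0\Delta/2\ge\epsilon/(2048M)$. So no policy is $\epsilon/(5000M)$-optimal for both values of $\chi_0$, and $p\le1/2$. With at most $N$ queries the success probability is at most $1/2+1/10<3/4$.

To make all radii positive, offer $\rho'K_0$ wherever the radius was zero. Ignore these actions when updating the debt, and define rewards by the same formulas. Mean rewards and totals change by $\mathcal O(H\rho')$. The bounds used in Lemma~\ref{lem-info} have slack, so they persist for small $\rho'>0$. \qed

\section{Proof of Proposition~\ref{prop-easy}}\label{app-easy}

Consider a space of random variables of dimension at most $r'$, and let $\Lambda$ be the sum of squares of an $L^2$-orthonormal basis. Then $\EE\Lambda\le r'$, and every $g$ in the space satisfies $g^2\le\Lambda\,\EE g^2$ pointwise. Fix an $(\epsilon,N)$-deceptive scenario with $N\ge1$.

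(a) The mixed residuals lie in a space of dimension $r'=m+1+mr$. Taking $x$ in the support of $\xi$ gives $\epsilon^2\le\Lambda/N$ pointwise. Hence $N\le r'/\epsilon^2$.

(b) Let $r'=m+r+2$ and fix a layer $h$. Let $S_h$ be the pointwise supremum of $\max\{f(\xi),0\}^2$ over residuals at layer $h$ with $\EE f(\xi)^2\le1/N$. The events $A_K=\{b_K(\vartheta_h(\xi))>0\}$ are disjoint. Call $K$ heavy if $\Pr(A_K)\ge N^{-1/2}$, and light otherwise.

On each of the at most $\sqrt N$ heavy events, the residuals lie in a space of dimension $r'$. These events contribute at most $\sqrt N\cdot r'/N$ to $\EE S_h$.

On the remaining event, $f\le f+b$, where $b=\sum_{j:K_j\text{ light}}p_jb_{K_j}(\vartheta_h(\xi))$. There, $f+b$ lies in a fixed space of dimension at most $r'$. Jensen's inequality gives $\EE b^2\le N^{-1/2}$, so $\EE(f+b)^2\le4/\sqrt N$.

Thus $\EE S_h\le5r'/\sqrt N$. Deception gives $\epsilon^2\le\sum_hS_h$ pointwise, and so $N\le25m^2r'^2/\epsilon^4$. \qed

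\section{Proofs of Theorems~\ref{thm-convex} and~\ref{thm-ball}}\label{app-convex}

\begin{proof}[Proof of Theorem~\ref{thm-convex}]
Let $\beta=\min\{1/2,1-1/B\}$ and $\gamma=\beta/6$. Random sign vectors and Hoeffding's inequality give a set $\Theta$ of $2^{\Omega(d)}$ unit vectors whose pairwise inner products are at most $\gamma^2/2$ in absolute value. Suppose $\|u\|\le1$ and $k$ members of $\Theta$ have $|\ip u\theta|>\gamma$. Summing them with suitable signs gives $k^2\gamma^2\le k+k^2\gamma^2/2$. So they form a fraction at most $p=2/(\gamma^2|\Theta|)$ of $\Theta$.

Let $[t]_\gamma$ denote $t$ clipped to $[-\gamma,\gamma]$. For $u\in B_2(1)$ define
\[
\lambda_{u,\theta}=\tfrac23+\tfrac2\beta[\ip u\theta]_\gamma\in[\tfrac13,1],\qquad K_u=B_2(1-\beta)+\beta\,\mathrm{conv}\big(\{0\}\cup\{\lambda_{u,\theta}\theta:\theta\in\Theta\}\big).
\]
Then $B_2(1-\beta)\subset K_u\subset B_2(1)$. In direction $\theta\in\Theta$, the convex hull is maximized at $\lambda_{u,\theta}\theta$. Hence $\sigma_{K_u}(\theta)=1-\beta/3+2[\ip u\theta]_\gamma$.

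The states are pairs $(h,u)$, starting from $(1,0)$, with $\varphi(s)=0$. State $(h,u)$ has action set $\rho_hK_u$, where $\rho_h=2^{-h-3}$. Action $\rho_hu'$ leads to $(h+1,u')$. For $\theta$ uniform on $\Theta$, its mean reward is $\rho_H\ip{u'}\theta$ if $h=H$, and otherwise
\[
\rho_h\ip{u'}\theta-\rho_{h+1}\sigma_{K_{u'}}(\theta)=-\rho_{h+1}(1-\beta/3)+\rho_h\big(\ip{u'}\theta-[\ip{u'}\theta]_\gamma\big).
\]
By \eqref{eq-bellman}, $Q_h^*(s,a)=\ip a\theta$. Let the rewards take the values $\pm4\rho_h$ for $h<H$ and $\pm\frac12$ for $h=H$, so that $|G|\le1$. Their signs have means in $[-\frac12,\frac12]$, with variance over $\theta$ at most $p+4^{-H}$.

A $1/32$-optimal policy with mean first action $\rho_1u$ has $\ip u\theta\ge1/3>\gamma$. Lemma~\ref{lem-info} therefore bounds the success probability after $n$ queries by $p+\sqrt{n(p+4^{-H})}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-ball}]
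Take an $(\epsilon,N)$-deceptive scenario for $\mK$ and let $\tau=\beta\epsilon/24$. Append to $\xi$ the $m$ coordinates
\[
\zeta_h=\tau^{-2}\Big(\sqrt{1+\tau^2\|\vartheta_h(\xi)\|^2}-1\Big)\in[0,1],
\]
and use the layers $\vartheta'_h(x,z)=\frac12(\tau\vartheta_h(x),1)$. Given $f$ as in \eqref{eq-residual}, keep the $p_j$ and $h_j$, replace each $K_j$ by its counterpart in $\mK^\beta$, and use the affine part $\frac{\beta\tau}2\ell(x)+\frac{1-\beta}2\sum_jp_j(1+\tau^2z_{h_j})$. This affine part is bounded by $1$ on the cube. The resulting residual is
\[
f'(x,z)=\frac{\beta\tau}2f(x)+\frac{1-\beta}2\sum_jp_j\Big(1+\tau^2z_{h_j}-\sqrt{1+\tau^2\|\vartheta_{h_j}(x)\|^2}\Big).
\]
The brackets vanish at $(\xi,\zeta)$, so $\EE f'(\xi,\zeta)^2\le\EE f(\xi)^2$. On $[-4,4]^{2m}$ each bracket is at least $-12\tau^2$. So $f(x)\ge\epsilon$ implies $f'(x,z)\ge\beta\tau\epsilon/2-6\tau^2=\beta^2\epsilon^2/96$. The statement on learnability follows from Theorem~\ref{thm-main}.
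\end{proof}

\section{Proof of Theorem~\ref{thm-rot}}\label{app-rot}

If the profile in (b) is a polynomial of degree $k$, the functions $\|\theta\|\Phi(\ip u{\theta/\|\theta\|})$ span a space of dimension at most $(d+1)^k$. Proposition~\ref{prop-easy} and Theorem~\ref{thm-main} give learnability in all three models. The converse is a case of (a), which we now prove.

Fix $k\ge3$ and let $L=k(k-1)-1$. Constants below may depend on $k$ and $\Phi$, and $d$ is a large member of the given set of dimensions. Let $b$ be the largest integer for which $n=b^b$ satisfies $n^{k+1}\le d$. Then $d\le n^{2k+2}$. We show that
\begin{equation}\label{eq-goal}
\dec_{\mK_d}(n^{k+20},n^{-11})\ge(n/2L)^L .
\end{equation}
Since $L/k$ is unbounded, this rules out a polynomial bound, and Theorem~\ref{thm-main} gives (a).

\begin{lemma}\label{lem-dent}
There are constants $c_0,c_1,\eta>0$ with $c_0^2+kc_1^2=1$ such that the following holds for large $d$. For $y\in\{\pm1\}^n$, define the unit vector
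\[
\theta(y)=\big(c_0,\ c_1n^{-1/2}y,\ \dots,\ c_1n^{-k/2}y^{\otimes k},\ 0,\dots,0\big)\in\RR^d .
\]
For each $z\in\{\pm1\}^n$ there are $\ell_0\in[-1,1]$ and a finite distribution $(p_j)$ on shapes $K_j\in\mK_d$ such that $g_z(y)=\ell_0-\sum_jp_j\sigma_{K_j}(\theta(y))$ satisfies
\[
g_z(z)\ge\eta\qquad\text{and}\qquad|g_z(y)|\le|\ip yz/n|^L\quad\text{for all }y .
\]
\end{lemma}

\begin{proof}
\emph{Smoothing.} Since $\Phi$ is continuous and not a polynomial, none of its distributional derivatives vanishes on $(-1,1)$. Nonnegative test functions span all test functions. So for each $l\in[L]$ some smooth probability density $\kappa$, compactly supported in $(-1,1)$, has $\int\Phi\kappa^{(l)}\ne0$. A generic mixture of these densities works for all $l\in[L]$ at once. Fix such a $\kappa$, supported in $[-a_0,a_0]$ with $a_0<1$. Then
\[
F(s)=\int\Phi(a+s)\kappa(a)\,da
\]
is smooth near $0$, and $F^{(l)}(0)\ne0$ for all $l\in[L]$. Define $F_d$ from $\Phi_d$ in the same way. Each derivative of $F_d$ converges to that of $F$ uniformly near $0$.

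\emph{Cancelling low orders.} For a polynomial $P$ of degree at most $k$ with $P(0)=0$, let $T(P)\in\RR^L$ list the Taylor coefficients of orders $1,\dots,L$ of $F(P(t))$ at $t=0$. We claim that $0$ is interior to the convex hull of the vectors $T(P)$.

If not, some $v\ne0$ has $\ip v{T(P)}\ge0$ for all $P$. Let $l$ be the first index with $v_l\ne0$. Replacing $P(t)$ by $P(st)$ and letting $s\downarrow0$ gives $v_lT_l(P)\ge0$ for all $P$. Since $l<k(k-1)$, some $i\in\{k-1,k\}$ does not divide $l$. Write $l=ji+r$ with $0<r<i$. The function $\lambda\mapsto T_l(t^i+\lambda t^r)$ vanishes at $0$ and has derivative $F^{(j+1)}(0)/j!\ne0$ there. It takes both signs, a contradiction.

So for some $\eta_0>0$ and finitely many $P_i$, the point $(0,\dots,0,-\eta_0)$ is interior to the convex hull of the $T(P_i)$. For large $d$ it stays in the hull when $F_d$ replaces $F$. Hence there are probabilities $\pi_i$, depending on $d$, with
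\[
G_d(t):=F_d(0)-\sum_i\pi_iF_d(P_i(t))=\eta_0t^L+\mathcal O(|t|^{L+1})
\]
near $0$, uniformly in $d$. For a small enough constant $s>0$, we get $G_d(s)\ge\eta:=\eta_0s^L/2$ and $|G_d(st)|\le|t|^L$ on $[-1,1]$.

\emph{Realization by rotations.} Choose $c_0\in(a_0,1)$, which determines $c_1$. Write $P_i(st)=\sum_{l=1}^k\beta_lt^l$. If $s$ is small enough, then for every $|a|\le a_0$ the vector
\[
\big(a/c_0,\ (\beta_1/c_1)n^{-1/2}z,\ \dots,\ (\beta_k/c_1)n^{-k/2}z^{\otimes k}\big)
\]
has norm at most $1$. Complete it to a unit vector $u'$ using a spare coordinate. Then $\ip{u'}{\theta(y)}=a+P_i(s\ip yz/n)$.

Let $\Phi_d$ be the profile of $K$ along $u$, and let $U$ be a uniform rotation with $Uu=u'$. Then $\EE\sigma_{UK}(\theta)=\Phi_d(\ip{u'}\theta)$ for unit $\theta$. Averaging also over $a\sim\kappa$ and $i\sim\pi$ gives a random member of $\mK_d$ whose mean support function at $\theta(y)$ is $F_d(0)-G_d(s\ip yz/n)$. There are finitely many $y$, so Carath\'eodory's theorem gives a finite distribution with the same means. Take $\ell_0=F_d(0)$.
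\end{proof}

The scenario below uses local marginals in the manner of \citet{sa90}, except that they may be negative. The code is the low-degree extension, analyzed one variable at a time as in \citet{lfkn92}.

\paragraph{The Scenario} Let $y$ be uniform on $\{\pm1\}^n$, with coordinates indexed by strings $s\in[b]^b$. Choose a prime $q\in[b^3,2b^3]$, so that $q^b\le n^4$. For strings $\alpha\in\FF_q^j$ and $t\in[b]^{b-j}$ with $0\le j\le b$, define \emph{symbols} $Y(\alpha;t)\in\FF_q$ recursively by
\begin{equation}\label{eq-gate}
Y(\emptyset;s)=y_s,\qquad Y(\alpha a;t)=\sum_{i=1}^bY(\alpha;it)\,a^{i-1}\quad(a\in\FF_q).
\end{equation}
Write $Y(\alpha)$ when $j=b$. There are at most $n^5$ symbols. A \emph{window} is a set of symbols of one of three types:
\begin{enumerate}
\item any one or two symbols;
\item one $y_s$, together with the $b$ inputs $Y(\alpha;it)$ and the $q$ outputs $Y(\alpha a;t)$ of \eqref{eq-gate} for one pair $(\alpha,t)$;
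\item one $Y(\alpha)$, together with at most $k$ of the $y_s$.
\end{enumerate}
An \emph{atom} of a window is an event of positive probability that fixes the values of its symbols. Each window has at most $A=2n^4$ atoms. Let $\xi$ list the indicators of all atoms of all windows. For a point $x$ and an event $E$ determined by a window $W$, let $x_W(E)$ be the sum of the coordinates of $x$ over the atoms of $W$ inside $E$.

There are two kinds of layers. For distinct atoms $E,E'$ of a window $W$, include $\frac12(x_W(E)-x_W(E'))e$. For each atom $E$ of a window $\{Y(\alpha)\}$, include a linear map $\vartheta_E$ with $\vartheta_E(\xi)=2^{-k}\mathbf 1_E\theta(y)$. To define it, expand each $\mathbf 1_Ey_{s^1}\cdots y_{s^i}$ as a signed sum of at most $2^k$ atoms of the window $\{Y(\alpha),y_{s^1},\dots,y_{s^i}\}$. Both kinds send the cube into $B_2(1)$. There are at most $n^{k+11}$ windows, so after padding the scenario has size $m=n^{k+20}$.

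\paragraph{Local Checks} Fix $x\in[-4,4]^m$ and let $\tau=n^{-6}$. Consider these conditions on all windows $W'\subset W$:
\begin{enumerate}
\item[(C1)] the total mass of $x_W$ is within $\tau$ of $1$;
\item[(C2)] $|x_W(E)-x_{W'}(E)|\le\tau$ for every atom $E$ of $W'$;
\item[(C3)] $\min\{x_W(E),x_W(E')\}\le\tau$ for distinct atoms $E,E'$ of $W$.
\end{enumerate}
If (C1) or (C2) fails, the violated affine function, multiplied by $\pm1/(A+1)$, is a residual that vanishes at $\xi$ and exceeds $n^{-11}$ at $x$. If (C3) fails, the same is true of
\[
\frac{\sigma_{K_0}(e)x_W(E)+\sigma_{K_0}(-e)x_W(E')}2-\sigma_{K_0}\Big(\frac{x_W(E)-x_W(E')}2\,e\Big)=\frac\Delta2\min\{x_W(E),x_W(E')\}.
\]
So assume that all three hold.

Each window then has exactly one atom of mass greater than $\tau$. Call it the \emph{mode}; its mass is at least $1-A\tau\ge1/2$. If $W'\subset W$, an atom of $W'$ disjoint from the mode of $W$ has mass at most $(A+1)\tau<1/2$. So the modes are consistent, and they assign one value to each symbol. Call a symbol \emph{right} when it takes this value and \emph{wrong} otherwise. Let $z\in\{\pm1\}^n$ list the values assigned to the $y_s$.

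Let $\nu_W$ give mass $\max\{-x_W(E),0\}$ to each atom $E$. On events disjoint from the mode, $\nu_W=-x_W+\mathcal O(n^{-2})$. If such an event is determined by a window $W'\subset W$ of type 1, then (C2) shows that its masses under $\nu_W$ and $\nu_{W'}$ differ by $\mathcal O(n^{-2})$. We write $\nu$ for the mass in the type 1 window. Since $x\in[-4,4]^m$, we have $\nu(y_s\text{ wrong})\le4$.

\paragraph{Conditioning on One Symbol} For $s\in[b]^b$ and $\alpha\in\FF_q^j$, let
\[
\delta_s(\alpha)=\nu\big(y_s\text{ wrong and }Y(\alpha;s_{j+1}\cdots s_b)\text{ right}\big).
\]
Then $\delta_s(\emptyset)=0$. For $j<b$, consider the type 2 window given by $y_s$, $\alpha$ and $t=s_{j+2}\cdots s_b$. In an atom where the input $Y(\alpha;s_{j+1}t)$ is wrong, the polynomial in \eqref{eq-gate} differs from that of the mode. Both have degree below $b$, so fewer than $b$ of the $q$ outputs are right. Summing against the nonnegative measure $\nu_W$ gives
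\[
\frac1q\sum_{a\in\FF_q}\delta_s(\alpha a)\le\delta_s(\alpha)+\frac{4b}q+\mathcal O(n^{-2}).
\]
Iterate this $b$ times and average over $s$. Since $q\ge b^3$, some $\alpha\in\FF_q^b$ has $\frac1n\sum_s\delta_s(\alpha)\le5/b$.

Let $E$ be the event that this $Y(\alpha)$ is right, and write $x(E)\ge1/2$ for its coordinate in the window $\{Y(\alpha)\}$. Let $S$ be the value at $x$ of the signed sum that represents $\mathbf 1_Ey_{s^1}\cdots y_{s^i}$. The mode enters $S$ with sign $z_{s^1}\cdots z_{s^i}$, and every other atom inside $E$ has some $y_{s^l}$ wrong. Therefore
\[
|S-z_{s^1}\cdots z_{s^i}\,x(E)|\le2\sum_{l=1}^i\delta_{s^l}(\alpha)+\mathcal O(n^{-2}).
\]
The left side is $\mathcal O(1)$, and its average over $(s^1,\dots,s^i)$ is $\mathcal O(1/b)$. So its mean square is $\mathcal O(1/b)$, which gives
\begin{equation}\label{eq-round}
\|\vartheta_E(x)-2^{-k}x(E)\,\theta(z)\|=\mathcal O(b^{-1/2}).
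\end{equation}

\paragraph{The Deceiving Residual} Apply Lemma~\ref{lem-dent} to $z$, and let
\[
f(x')=2^{-k}\ell_0\,x'(E)-\sum_jp_j\sigma_{K_j}(\vartheta_E(x')).
\]
This is a residual at the layer $\vartheta_E$, and $f(\xi)=2^{-k}\mathbf 1_Eg_z(y)$. The moments of a sum of independent signs are at most the Gaussian ones, so
\[
\EE f(\xi)^2\le\EE(\ip yz/n)^{2L}\le(2L/n)^L .
\]
Support functions of shapes are $1$-Lipschitz and positively homogeneous. By \eqref{eq-round}, for large $d$,
\[
f(x)\ge2^{-k}x(E)\,g_z(z)-\mathcal O(b^{-1/2})\ge2^{-k-2}\eta\ge n^{-11}.
\]
Every $x\in[-4,4]^m$ is thus deceived, which proves \eqref{eq-goal}. \qed

\end{document}
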